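# Time-Optimal Multi-Speed Dubins Motion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a motion model for a vehicle in the obstacle-free plane whose speed can change instantaneously within $[v_{min},v_{max}]$, $0<v_{min}<v_{max}$, and whose turning rate has a fixed bound. Wilson, Gupta and Wettergren proved that such a vehicle reaches every pose by a closed-form path with three segments, but that path need not be the fastest. The time-optimal method of Wolek, Cliff and Woolsey relies on nonlinear solvers. It is proved here that every pose is reached in exactly the minimum time by a closed-form path with at most seven segments.

The required path types are determined for every speed ratio $\rho=v_{min}/v_{max}$. There are 6 of them if $\rho\le 2/\sqrt3-1$, 14 if $2/\sqrt3-1<\rho\le1/3$, and 18 if $1/3<\rho<1$. Each type, with all its segments present, gives the unique time-optimal path on a nonempty open set of goal poses. Thus, both thresholds are exact, no type or segment can be removed, and the bound of seven segments is sharp for every $\rho$.

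## I. Introduction

This paper presents the Time-Optimal Multi-Speed Dubins Model (TMDM). It strengthens the full reachability theorem of the Generalized Multi-Speed Dubins Motion Model (GMDM) [1, Theorem 3]. That theorem provides a closed-form path between any two poses in the obstacle-free plane. TMDM provides a closed-form path that is the fastest among all admissible paths.

### A. Literature Review

For constant speed, Dubins [2] proved that the types LSL, LSR, RSL, RSR, LRL and RLR always contain a shortest path. These types have explicit solutions [3]. Treatments based on the maximum principle are given in [4], [5].

The closest earlier work on time optimality is by Wolek, Cliff and Woolsey [6], who studied the vehicle considered here. They showed that fast straight segments, fast turns and slow turns suffice, and used geometric arguments to obtain a finite set of candidates. As reported in [1], this set has 84 types, and a shorter list of 34 likely types is used in computations. The candidates are solved numerically. Planners built on them precompute a table of transitions [7] or limit how many transitions are evaluated [8]. The numerical solutions may also be only locally optimal [8].

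Wilson, Gupta and Wettergren [1] avoided numerical solvers by assigning one speed to each segment of a Dubins path. They solved the resulting types analytically and proved that LSL and RSR together reach all of SE(2). Their simulations give a median travel time of about 4.91 s with two speeds, against 4.15 s for the method of [6].

Lagache, Serres and Andrieu [9] studied minimum-time steering of the same vehicle to a circular orbit. Furtuna and Balkcom [10] characterized the fastest trajectories of general planar rigid bodies, and Wang and Balkcom [11] approximated such trajectories by sampling extremals.

### B. Motivation

A planner for a multi-speed vehicle currently has to choose between the explicit formulas of [1] and the faster paths of [6]. This choice turns out to be unnecessary. Along an extremal path, every change of speed shifts the center of the turning circle by the same vector. As a result, the boundary conditions reduce to one scalar equation with an elementary solution.

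A sufficient list also leaves open which of its members are needed. Answering this requires a proof that particular paths are globally optimal, which the maximum principle alone does not give. The answer depends on the speed ratio.

### C. Contributions

For the obstacle-free problem of Section II, the contributions are:

- **Model development**
  - An explicit set of 6, 14 or 18 path types, depending on $\rho$, with five or seven segments each.
- **Model solution**
  - Closed-form solutions of the forward and inverse problems.
  - Full reachability of SE(2) in minimum time (Theorem 1).
- **Model validation**
  - A proof that every type and every segment is needed (Theorem 2).
  - A proof that GMDM and the 34-type list both miss the optimum on an open set of poses, for every $\rho\in(0,1)$.

The description of extremals in Lemma 1 is due to [6], and Lemma 2 uses standard rearrangements of Dubins-type paths. Both are proved for completeness and are not claimed as new. The vector joining the first and last turning centers is used as in [1]. The heading is unwrapped to a real variable, as in the study of Dubins reachable sets [12].

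### D. Organization

Section II states the problem. Section III defines and solves the model, and Section IV gives the main theorems. Section V compares TMDM with earlier models, Section VI discusses its scope, and Section VII concludes. The proofs are in Appendices A–C.

## II. Problem Description

The vehicle moves in the plane without obstacles. Its speed lies in $[v_{min},v_{max}]$, where $0<v_{min}<v_{max}$, and its turning rate lies in $[-\omega_{max},\omega_{max}]$. Measure time in units of $1/\omega_{max}$ and length in units of $v_{max}/\omega_{max}$. With position $z=x+iy$ and heading $\theta$, the motion is

$$\dot z=ve^{i\theta},\qquad \dot\theta=\omega,\qquad v\in[\rho,1],\quad \omega\in[-1,1]. \tag{1}$$

Here $\rho=v_{min}/v_{max}\in(0,1)$. Write $\delta=1-\rho$ and $\langle p,q\rangle=\operatorname{Re}(\bar pq)$.

A *path* is a solution of (1) on an interval $[0,\mathcal T]$ with measurable controls. Given $\mathbf p_0=(z_0,\theta_0)$ and $\mathbf p_f=(z_f,\theta_f)$ in SE(2), the objective is to find a path between them with the least travel time $\mathcal T$. Such a path is *time-optimal*.

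The heading of a pose is taken modulo $2\pi$. Along a path, however, $\theta(t)$ is a continuous real function, and $\Theta=\theta(\mathcal T)-\theta(0)$ is called the *net rotation*. Note that $|\Theta|\le\mathcal T$.

## III. TMDM

### A. Motion Primitives

The segments $L^+,L^-,R^+,R^-,S$ are generated by the controls

$$(v,\omega)=(1,1),\ (\rho,1),\ (1,-1),\ (\rho,-1),\ (1,0),$$

respectively. A subscript gives the duration, which for a turn is also its angle. For $X\in\{L,R\}$, the opposite direction is $\bar X$.

For $\beta\in[0,\pi/2]$, let $\alpha=\pi/2-\beta$, $W=\pi+2\beta$, and

$$J_1=[0,\beta],\qquad J_2=[\beta,\beta+\pi],\qquad J_3=[\beta+\pi,W].$$

A *closing turn* of order $m=1,2,3$ and angle $w\in J_m$ is, respectively,

$$X^+_w,\qquad X^+_\beta X^-_{w-\beta},\qquad X^+_\beta X^-_\pi X^+_{w-\beta-\pi}. \tag{2}$$

An *opening turn* of order $n$ and angle $u\in J_n$ is defined in the same way, with the segments in reverse order. The *complete turn* is $X^+_\beta X^-_\pi X^+_\beta$. It has angle $W$.

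### B. Motion Model

Four classes of paths are used. Throughout, $u,w<2\pi$.

- **T:** a path $X^+X^-X^+$ or $X^-X^+X^-$ with total angle at most $2\pi$.
- **TST:** an opening turn, a segment $S_\ell$ with $\ell\ge0$, and a closing turn, where $\beta=\pi/2$.
- **TT:** an opening turn and a closing turn in opposite directions, with a common $\beta<\pi/2$.
- **TTT:** an opening, a complete and a closing turn in alternating directions, with a common $\beta<\pi/2$.

**Definition III.1 (TMDM).** TMDM consists of the T paths, the TST and TTT paths with $n+m\le4$, and the TT paths with $(n,m)\ne(1,1)$.

A *path type* is a finite sequence of constant controls. A path has that type if it applies these controls in order, for nonnegative durations.

**Definition III.2 (Required types).** Let $\rho_1=2/\sqrt3-1\approx0.1547$. The set $\Gamma(\rho)$ is the union of the groups in Table I whose condition holds.

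**Table I.** Path types, with $X,Y\in\{L,R\}$.

| Group | Types | Number | Condition |
|---|---|---|---|
| $\Gamma_1$ | $X^-X^+\,S\,Y^+Y^-$ and $X^-X^+\,\bar X^+\bar X^-\bar X^+\,X^+X^-$ | 6 | every $\rho$ |
| $\Gamma_2$ | $X^+X^-X^+\,S\,Y^+$ and $X^+\,S\,Y^+Y^-Y^+$ | 8 | $\rho>\rho_1$ |
| $\Gamma_3$ | $X^+\,\bar X^+\bar X^-\bar X^+\,X^+X^-X^+$ and $X^+X^-X^+\,\bar X^+\bar X^-\bar X^+\,X^+$ | 4 | $\rho>1/3$ |

The group $\Gamma_1$ has exactly one member for each Dubins type.

### C. Model Analysis

For a TST, TT or TTT path, let $\sigma_1,\sigma_2\in\{\pm1\}$ be the values of $\omega$ on the opening and closing turns. Put $k=n+m-2$ for TST and TT, and $k=n+m$ for TTT. Thus, $k$ counts the speed changes. With $v_1=v_3=1$ and $v_2=\rho$, define

$$E=z_f-z_0+i\sigma_2v_me^{i\theta_f}-i\sigma_1v_ne^{i\theta_0}. \tag{3}$$

This vector joins the centers of the first and last turning circles.

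#### 1) The forward problem analysis

The forward problem is to find $\mathbf p_f$ from $\mathbf p_0$ and the path parameters.

**Proposition III.1 (Forward solution).** Let $\psi=\theta_0+\sigma_1(u+\alpha)$. The final pose of a TST, TT or TTT path is determined by

$$\theta_f\equiv\psi+\sigma_2(w+\alpha)\pmod{2\pi},\qquad E=e^{i\psi}F, \tag{4}$$

where

$$F=\begin{cases}k\delta+\ell+i(\sigma_2-\sigma_1)&\text{for TST},\\ k\delta-2e^{i\sigma_1\beta}&\text{for TT},\\ k\delta-4\cos\beta&\text{for TTT}.\end{cases} \tag{5}$$

The travel times are $u+\ell+w$, $u+w$ and $u+W+w$, respectively.

*Proof.* Given in Appendix A.

#### 2) The inverse problem analysis

The inverse problem is to find the path parameters from $\mathbf p_0$ and $\mathbf p_f$. Once the directions and orders are fixed, $E$ is known from (3).

**Proposition III.2 (TST, TT and TTT inverse).** Fix one of these classes, with directions and orders allowed in TMDM.

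(a) If $E\neq0$, the paths from $\mathbf p_0$ to $\mathbf p_f$ are exactly those obtained as follows. First compute

$$\begin{aligned}\ell&=\sqrt{|E|^2-(\sigma_2-\sigma_1)^2}-k\delta&&\text{for TST},\\ \cos\beta&=\frac{k^2\delta^2+4-|E|^2}{4k\delta}&&\text{for TT},\\ \cos\beta&=\frac{k\delta\pm|E|}{4}&&\text{for TTT},\end{aligned} \tag{6}$$

keeping only real $\ell\ge0$ and $\cos\beta\in(0,1]$. Then put $\psi=\arg(E/F)$ and

$$u=\operatorname{mod}\big(\sigma_1(\psi-\theta_0)-\alpha,\,2\pi\big),\qquad w=\operatorname{mod}\big(\sigma_2(\theta_f-\psi)-\alpha,\,2\pi\big). \tag{7}$$

Keep the result if $u\in J_n$ and $w\in J_m$.

(b) If $E=0$, the TTT solutions are given by $\cos\beta=k\delta/4$ and the pairs $(u,w)\in J_n\times J_m$ with

$$u+w\equiv\sigma_1(\theta_f-\theta_0)-2\alpha\pmod{2\pi}.$$

Each has the same travel time as a solution with $u=\min J_n$ or $w=\max J_m$. A TST or TT solution with $E=0$ is also a T path or a solution under (a) with other orders.

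*Proof.* Given in Appendix B.1.

**Proposition III.3 (T inverse).** Fix a direction $\sigma=\pm1$, an outer speed $\nu$ and a middle speed $\nu'$, with $\{\nu,\nu'\}=\{\rho,1\}$. Let $A\in(0,2\pi]$ be congruent to $\sigma(\theta_f-\theta_0)$, and put

$$E=z_f-z_0+i\sigma\nu\,(e^{i\theta_f}-e^{i\theta_0}).$$

If $E=0$, let $h=s=0$. If $0<|E|\le2\delta$, let

$$h=\arcsin\frac{|E|}{2\delta},\qquad s=\operatorname{mod}\Big(\sigma\big(\arg\tfrac{E}{\nu'-\nu}-\theta_0\big),\,2\pi\Big). \tag{8}$$

A T path of positive duration with these data reaches $\mathbf p_f$ if and only if $|E|\le2\delta$ and $h\le s\le A-h$. Its travel time is $A$, and the durations $s-h$, $2h$, $A-s-h$ give such a path.

*Proof.* Given in Appendix B.2.

### D. Computation of the Optimal TMDM Path

For $\mathbf p_f\ne\mathbf p_0$, evaluate Propositions III.2 and III.3 for all allowed data and return the fastest solution. In Proposition III.2(b), only the two indicated TTT solutions are tested. There are at most 4 T, 24 TST, 16 TT and 24 TTT candidates, hence at most 68 in total. Each takes a fixed number of elementary function evaluations.

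## IV. Reachability Analysis

**Definition IV.1 (Time-optimal reachability).** A set of path types *reaches $\mathbf p_f$ time-optimally* from $\mathbf p_0$ if some path of one of these types joins the two poses and is time-optimal among all paths of (1).

**Theorem 1 (Time-Optimal Full Reachability).** For every $\rho\in(0,1)$ and every start pose, $\Gamma(\rho)$ reaches all of SE(2) time-optimally. Moreover, the closed-form procedure of Section III-D returns a time-optimal path between any two distinct poses.

*Proof.* Given in Appendix C.1.

**Remark IV.1.** Only the two extreme speeds are used. Hence, Theorem 1 remains true when the speed is restricted to any subset of $[v_{min},v_{max}]$ that contains both endpoints.

The next theorem shows that nothing in $\Gamma(\rho)$ is superfluous.

**Theorem 2 (Necessity of Every Type).** Fix $\rho\in(0,1)$, a start pose, and a type in $\Gamma(\rho)$. There is a nonempty open set of goal poses for each of which the time-optimal path is unique, has this type, and spends positive time on every segment.

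*Proof.* Given in Appendix C.2.

**Corollary IV.1.** Suppose that a set of path types, with arbitrary admissible constant controls, reaches a dense subset of SE(2) time-optimally. Then every type in $\Gamma(\rho)$ is a subsequence of one of its members. In particular, some member has at least seven segments. Furthermore, Theorem 1 fails if any type or segment is deleted from $\Gamma(\rho)$.

*Proof.* The dense subset meets each open set of Theorem 2. This gives the first claim, and the second follows because $\Gamma_1$ contains seven-segment types. For the last claim, note that no type in Table I is a subsequence of another. Indeed, the five-segment types contain $S$ and the seven-segment types do not. ∎

## V. Results and Discussion

The comparisons in this section are analytical. No simulations are reported.

### A. Discussion of the Baseline Models

A GMDM path has three segments. The 34-type list from [6], as tabulated in [1, Table I], has at most five segments per type. By Theorem 2, both miss the optimum on an open set of goal poses, for every $\rho\in(0,1)$. For GMDM, this holds however many speeds and turning rates are offered.

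The 34-type list is sometimes described as sufficient [8], and the above shows that it is not. No such claim is made here about the full set of 84 types.

The simulations in [1] use $\rho=0.3$. For this vehicle, the required types are the 14 members of $\Gamma_1\cup\Gamma_2$.

### B. Time-Optimal Planning: An Example

**Corollary V.1.** The minimum time to return to the start position with the opposite heading is

$$\frac{\pi+4\arccos(1-\rho/2)}{\omega_{max}}.$$

It is attained by $R^+_\beta L^+_\beta L^-_\pi L^+_\beta R^+_\beta$ with $\cos\beta=1-\rho/2$.

*Proof.* Given in Appendix C.3.

For $\rho=0.3$ and $\omega_{max}=1$ rad/s, this time is about 5.36 s. The GMDM path $R^+_\beta L^-_{\pi+2\beta}R^+_\beta$ with $\cos\beta=1/(1+\rho)$ reaches the same pose in about 5.91 s. The Dubins path takes $7\pi/3\approx7.33$ s.

## VI. Practical Considerations

TMDM can replace the numerical solver that connects neighboring poses in a high-level planner. Its travel time is also a lower bound on the travel time among obstacles, so it is an admissible search heuristic.

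The guarantees apply to system (1), which has no acceleration limit and a turning-rate bound independent of speed. They do not assert optimality among obstacles or for the time-risk cost of [1], [7], where intermediate speeds can be useful.

## VII. Conclusions and Future Work

In the obstacle-free plane, the vehicle (1) reaches every pose in minimum time by a closed-form path with at most seven segments. The required types number 6, 14 or 18, with transitions at the speed ratios $2/\sqrt3-1$ and $1/3$. Future work could describe the boundaries between their regions of optimality, so that the best type is selected without comparing candidates. Speed-dependent turning limits are another natural extension.

## Appendix

### A. Solution of the Forward Problem

*Proof of Proposition III.1.* Let $\varphi=\theta-\psi$, with angles read modulo $2\pi$. The opening turn ends at $\varphi=-\sigma_1\alpha$. A complete turn has angle $2\pi-2\alpha$, so in direction $\sigma$ it runs from $\sigma\alpha$ to $-\sigma\alpha$. In all three classes, the closing turn therefore starts at $\sigma_2\alpha$. This gives the heading in (4).

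By (2), a turn in direction $\sigma$ slows down at $\varphi=\sigma\pi/2$ and speeds up at $\varphi=-\sigma\pi/2$. Thus, apart from finitely many instants,

$$v=V(\varphi),\qquad\text{where } V(\varphi)=1\text{ if }\cos\varphi\ge0,\text{ and } V(\varphi)=\rho\text{ otherwise}. \tag{9}$$

On a turning segment, the center $z+i\sigma ve^{i\theta}$ is constant. Hence, $E$ is the sum of the jumps of this center, with segments of zero duration included.

- Slowing down contributes $i\sigma(-\delta)(i\sigma)e^{i\psi}=\delta e^{i\psi}$.
- Speeding up contributes $i\sigma\delta(-i\sigma)e^{i\psi}=\delta e^{i\psi}$.
- A change of direction from $\sigma$ to $-\sigma$ contributes $-2i\sigma e^{-i\sigma\alpha}e^{i\psi}=-2e^{i\sigma\beta}e^{i\psi}$.
- The passage through $S_\ell$ contributes $(\ell+i(\sigma_2-\sigma_1))e^{i\psi}$.

Adding the contributions gives (5). The travel times follow from $|\omega|=1$ on turns. ∎

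### B. Solution of the Inverse Problem

#### 1) Proof of Proposition III.2

By Proposition III.1, a path reaches $\mathbf p_f$ exactly when (4) holds. The equation $|E|=|F|$ is equivalent to (6). If $E\ne0$, then $E=e^{i\psi}F$ determines $\psi$ modulo $2\pi$. The two heading relations then give (7), since $0\le u,w<2\pi$. This proves (a).

Let $E=0$. For TTT, (4) reduces to $F=0$ and the stated congruence. Decreasing $u$ and increasing $w$ by the same amount preserves these conditions and the travel time. This can be continued until $u=\min J_n$ or $w=\max J_m$.

For TST, $F=0$ forces $k=\ell=0$ and $\sigma_1=\sigma_2$, so the path is a single fast arc. For TT, it forces $\beta=0$. In that case a turn of order 3 is also a turn of order 2. The same path then has a description with $1\le k\le2$, for which $F=k\delta-2\ne0$. ∎

#### 2) Proof of Proposition III.3

The final heading forces the travel time to be $A$. Let the middle segment occupy $[s-h,s+h]\subseteq[0,A]$. Integrating (1), the position condition becomes

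$$E=(\nu'-\nu)\int_{s-h}^{s+h}e^{i(\theta_0+\sigma t)}dt=2(\nu'-\nu)\sin h\;e^{i(\theta_0+\sigma s)}.$$

If $h>\pi/2$, replacing $h$ by $\pi-h$ preserves this equation and shrinks the interval. So one may assume $h\le\pi/2$. For $E\neq0$, the equation is then equivalent to (8). For $E=0$, the choice $h=s=0$ solves it. ∎

### C. Reachability Proofs

Define

$$g(\varphi)=\max_{\rho\le v\le1}v\cos\varphi=V(\varphi)\cos\varphi.$$

This function is continuous, even, $2\pi$-periodic and strictly decreasing on $[0,\pi]$. For every path and every angle $\chi$,

$$\langle e^{i\chi},z_f-z_0\rangle\le\int_0^{\mathcal T}g(\theta(t)-\chi)\,dt. \tag{10}$$

Equality holds exactly when $v=V(\theta-\chi)$ at almost all times with $\cos(\theta-\chi)\ne0$. Also, for $\beta\in[0,\pi/2]$,

$$\int_\alpha^{2\pi-\alpha}V(\varphi)e^{i\varphi}d\varphi=\int_\alpha^{2\pi-\alpha}g(\varphi)\,d\varphi=2(\delta-\cos\beta). \tag{11}$$

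Two standard symmetries [5] are used: exchanging $L$ and $R$, and applying the controls in reverse order. With the start pose at the origin, they map the goal $(z,\theta)$ to $(\bar z,-\theta)$ and $(e^{i\theta}\bar z,\theta)$, respectively. Both preserve travel times, optimality and uniqueness. Note also that every subpath of a time-optimal path is time-optimal.

#### 1) Proof of Theorem 1

Every pose is reachable [1], [2]. The system is linear in the controls, and the control set is compact and convex. Hence, a time-optimal path exists by Filippov's theorem [13].

Along such a path, the maximum principle ([13]; see also [9, Theorem 3.3]) provides a constant $p\in\mathbb C$, a Lipschitz function $\lambda$ and a constant $H\ge0$. They satisfy $(p,\lambda(t))\ne(0,0)$ and, almost everywhere,

$$\dot\lambda=-v\langle p,ie^{i\theta}\rangle,\qquad v\langle p,e^{i\theta}\rangle+\omega\lambda=\max_{\rho\le v'\le1,\ |\omega'|\le1}\big(v'\langle p,e^{i\theta}\rangle+\omega'\lambda\big)=H.$$

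**Lemma 1 (cf. [6]).** A time-optimal path has one of the following forms.

(a) It has $\omega\equiv1$ or $\omega\equiv-1$.

(b) It is a TST path.

(c) It has $N\ge2$ turns in alternating directions with a common $\beta\in[0,\pi/2)$. These are an opening turn with $u>0$, then $N-2$ complete turns, then a closing turn with $w>0$.

*Proof.* Wherever $\lambda\neq0$, one has $\omega=\operatorname{sign}\lambda$. So (a) holds if $\lambda$ has no zero in $(0,\mathcal T)$. Otherwise $p\ne0$. Normalize $p=e^{i\psi}$ and put $\varphi=\theta-\psi$. Then $v=V(\varphi)$ wherever $\cos\varphi\ne0$, and

$$\dot\lambda=v\sin\varphi,\qquad g(\varphi)+|\lambda|=H.$$

The second identity holds at all times by continuity. Since $\lambda$ has a zero, $H\le1$.

Suppose $H=1$. Then $\lambda=0$ exactly when $\varphi\in2\pi\mathbb Z$. A component of $\{\lambda\ne0\}$ lying between two zeros would be a turn of angle $2\pi$ starting with heading $\psi$. By (11), its displacement would be $2\delta e^{i\psi}$, and $S_{2\delta}$ would be faster. So the zeros of $\lambda$ form one interval, possibly a point, on which the motion is $S$. Before and after this interval, the path turns through an angle less than $2\pi$ with speed (9). This is (b).

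Suppose $H=\sin\beta$ with $\beta\in[0,\pi/2)$. After a shift by a multiple of $2\pi$, the angle $\varphi$ stays in $[\alpha,2\pi-\alpha]$, and $\lambda=0$ exactly at the endpoints of this interval. There $\sin\varphi\ne0$, so $\lambda$ is strictly monotone near each zero. The zeros are therefore finite in number, and $\omega$ changes sign at each interior zero. Together with (9), this gives (c). ∎

Below, turns are counted as maximal intervals on which $\omega$ is constant and nonzero. Lemma 1 implies:

(∗) A time-optimal path with at least three turns has no straight segment, and its interior turns have a common angle less than $2\pi$.

**Lemma 2.** For a time-optimal path, the following hold. In case (a), $\mathcal T\le2\pi$. In case (b) with $\sigma_1=\sigma_2$, one has $u+w\le2\pi=W$. In case (c), $N\le3$, and $u+w\le W$ if $N=3$.

*Proof.* Suppose $\theta(t_1)\equiv\theta(t_2)\pmod{2\pi}$. Replace the control on $[t_1,t_2]$ by $(v,-\omega)(t_1+t_2-t)$. The same velocity vectors are then used in reverse order, so the end pose and travel time are unchanged. This *reversal* therefore gives another time-optimal path.

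In case (a) with $\mathcal T>2\pi$, reverse an interior interval of length $2\pi$. This creates an interior turn of angle $2\pi$, contrary to (∗). The same argument covers case (b) with $\ell=0$.

If $\ell>0$ and $u+w>2\pi$, choose $t_1$ and $t_2$ inside the two turns, with headings differing by $2\pi$. Reversal gives four turns and a straight segment, contrary to (∗).

In case (c), let the first three turns have angles $u,W,w'$, and suppose $u+w'>W$. Then the first and third turns pass through a common heading at interior times $t_1$ and $t_2$. Reversal creates interior turns with angles $W-s$, $W$, $s$, where $0<s<W$, again contrary to (∗). Thus $u+w'\le W$. This also excludes $N\ge4$, where $w'=W$. ∎

The next lemma produces the two thresholds.

**Lemma 3.** The following paths, and their images under the symmetries, are not time-optimal:

(i) $L^+_{\pi/2}S_\ell R^+_{\pi/2}R^-_\pi$ with $\ell\ge0$;

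(ii) $L^-_\pi L^+_\beta R^+_\beta R^-_\pi$ with $0<\beta<\pi/2$, if $\rho\le1/3$;

(iii) $L^+_{\pi/2}L^-_\pi L^+_\varepsilon$ with $\varepsilon>0$, if $\rho\le\rho_1$.

*Proof.* (i) Start with heading $-\pi/2$. The path has displacement $2\delta+\ell-2i$, final heading $\pi/2$ modulo $2\pi$, and time $2\pi+\ell$. Put $\mu=\pi/2-2\arctan\delta>0$, so that $e^{-i\mu}=-i(1+i\delta)/(1-i\delta)$. The path

$$R^+_\mu\,S_{2\delta}\,L^+_{\mu+\pi/2}\,S_\ell\,L^+_{\pi/2}$$

has the same final heading. Its displacement is $2(1-i\delta)e^{-i\mu}+\ell=2\delta+\ell-2i$. Its time is $2\pi+\ell+2\delta-4\arctan\delta$, which is smaller because $\arctan\delta\ge\pi\delta/4$.

(ii) The path has net rotation zero and time $2\pi+2\beta$. Its displacement has length

$$d\le4\rho+4\sin(\beta/2)<2\delta+2\beta,$$

since $4\rho\le2\delta$. By (11), a full left turn with speed $V(\theta-\chi)$ has displacement $2\delta e^{i\chi}$, for any $\chi$. Convex combinations with a constant speed give every shorter displacement in that direction. Inserting $S$ at heading $\chi$ gives every longer one. So the same pose is reached in time $2\pi+\max\{0,d-2\delta\}<2\pi+2\beta$.

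(iii) Start with heading 0. The subpath $L^+_{\pi/2}L^-_\pi$ takes time $3\pi/2$ and has displacement

$$1-2\rho+i=\rho(3+i)+\delta(\kappa+i),\qquad \kappa=\frac{1-5\rho}{1-\rho}<1. \tag{12}$$

Here $\kappa\ge2-\sqrt3$ if and only if $\rho\le\rho_1$.

Consider instead a left turn through $\pi/2$ followed by a right turn through $\pi$. It has the same time, and the same final heading modulo $2\pi$. At speed $\rho$, its displacement is $\rho(3+i)$. Full speed on both passes through the headings $[\pi/3,\pi/2]$ adds $\delta(2-\sqrt3+i)$. Full speed on the left turn alone adds $\delta(1+i)$. For $\rho\le\rho_1$, a convex combination of these two speed profiles gives (12).

Now append $L^+_\varepsilon$. If the original path were time-optimal, the new path would be too. It has three turns, and the middle one has angle $\pi$. So it falls under Lemma 1(c) with $\beta=0$, where the speed is $\rho$ throughout. This contradicts the fast final segment. ∎

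*Completion of the proof.* Take a time-optimal path.

Suppose first that it has form (a), so $\mathcal T\le2\pi$. The following is a classical argument from the Markov moment problem [14]. Keep $\theta(t)$ fixed and vary the speed. The points

$$\Big(\int_0^{\mathcal T}ve^{i\theta}dt,\ \int_0^{\mathcal T}v\,dt\Big)$$

form a compact convex subset of $\mathbb C\times\mathbb R$. Among those with first coordinate $z_f-z_0$, choose one with the least second coordinate. It is a boundary point. Hence, its speed profile maximizes $\int v\,(\langle q,e^{i\theta}\rangle+c)\,dt$ for some $(q,c)\ne(0,0)$.

The factor $\langle q,e^{i\theta}\rangle+c$ has at most two zeros in $(0,\mathcal T)$. So this profile takes only the values $\rho$ and 1, with at most two switches. It gives a time-optimal T path. Both $X^+X^-X^+$ and $X^-X^+X^-$ are subsequences of types in $\Gamma_1$.

Otherwise, by Lemmas 1 and 2, the path is TST, TT or TTT. Give its end turns the smallest possible orders. Then $n\ge2$ implies $u>\beta$, and $n=3$ implies $u>\beta+\pi$ and hence $\beta>0$. The same holds for $m$ and $w$. In particular, $n+m\ge5$ implies $u+w>W$.

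Lemma 2 therefore excludes $n+m\ge5$ for TTT, and for TST with $\sigma_1=\sigma_2$. Lemma 3(i) excludes it for TST with $\sigma_1\ne\sigma_2$. A TT path with orders $(1,1)$ is also a TST path with orders $(1,1)$ and $\ell=0$. So the path belongs to TMDM. Its type is found as follows.

- A TST or TTT path with $n,m\le2$, or a TT path with $\min\{n,m\}\le2$, has a type in $\Gamma_1$.
- A TST path with orders $(1,3)$ or $(3,1)$ has a type in $\Gamma_2$. It contains a subpath of the form in Lemma 3(iii), so $\rho>\rho_1$.
- A TTT path with orders $(1,3)$ or $(3,1)$, or a TT path with orders $(3,3)$, has a type in $\Gamma_3$. It contains a subpath of the form in Lemma 3(ii), so $\rho>1/3$.

Thus, a TMDM path with a type in $\Gamma(\rho)$ is time-optimal. By Propositions III.2 and III.3, every retained candidate in Section III-D reaches the goal, and one of them has the travel time of this path. ∎

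#### 2) Proof of Theorem 2

A *rival* of a path $\gamma$ is a path with the same end poses, the same net rotation, and no greater travel time. Lemmas 5 and 6 identify paths that have no rival other than themselves. Lemma 7 then excludes other net rotations. All three rest on the following inequality.

**Lemma 4.** Let $I$ be the interval between $\theta(0)$ and $\theta(\mathcal T)$. Suppose that $I\subseteq[a,b]$ and that $[a,b]$ lies in the range of $\theta$. If $f$ is continuous and nonnegative on that range, then

$$\int_0^{\mathcal T}f(\theta(t))\,dt\ \ge\ 2\int_a^bf-\int_If. \tag{13}$$

Suppose also that $\Theta>0$, that $f$ has finitely many zeros, and that equality holds. Then $\theta$ moves monotonically from $\theta(0)$ to $a$, from $a$ to $b$, and from $b$ to $\theta(\mathcal T)$. It does so at unit rate, except for pauses at zeros of $f$.

*Proof.* By reversing time, assume $\Theta\ge0$. Cut $[0,\mathcal T]$ at times $t_a,t_b$ where $\theta=a,b$. On each of the three pieces,

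$$\int f(\theta)\,dt\ge\Big|\int f(\theta)\dot\theta\,dt\Big|.$$

The right sides add up to $2\int_a^bf-\int_If$ if $t_a\le t_b$, and to $2\int_a^bf+\int_If$ otherwise. This proves (13).

In the equality case, $\int_If>0$ forces $t_a<t_b$. On the three pieces, $\dot\theta$ must equal $-1,+1,-1$ almost everywhere where $f(\theta)>0$. Finally, $\dot\theta=0$ almost everywhere on the preimage of a finite set. ∎

Taking $f=1$ gives

$$\mathcal T\ge2(b-a)-|\Theta|. \tag{14}$$

In Lemmas 5 and 6, choose coordinates with $z_0=0$ and $\psi=0$, and write $x_f=\operatorname{Re}z_f$. By (9), $\gamma$ attains equality in (10) for $\chi=0$. A rival has heading $\tilde\theta$, starting at the same real value as $\theta$. Its heading range is $[a,b]$, and its time is $\tilde{\mathcal T}\le\mathcal T$.

**Lemma 5.** Let $\gamma$ be a TST path with $\sigma_1=1$ and $u,w>0$. It is its own only rival in each of these cases:

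(i) $\sigma_2=1$;

(ii) $\sigma_2=-1$, $w<u$, $u+2w+\ell/2\le2\pi$, and either $w\le\pi/2$ or $x_f>0$.

*Proof.* The heading range of $\gamma$ is $[-u,w]$ in case (i) and $[-u,0]$ in case (ii).

Suppose first that $[a,b]$ contains this range, as it must in case (i). Apply (13) to the rival, using this range and $f=1-g$. Since $\gamma$ attains equality there, (10) gives

$$\tilde{\mathcal T}-x_f\ \ge\ \int_0^{\tilde{\mathcal T}}f(\tilde\theta)\,dt\ \ge\ \int_0^{\mathcal T}f(\theta)\,dt\ =\ \mathcal T-x_f.$$

So equality holds throughout. By Lemma 4, the rival makes the same turns as $\gamma$ and can pause only at heading 0. The times agree, so $\tilde\theta=\theta$. Equality in (10) then shows that the speeds agree almost everywhere.

It remains to exclude $b<0$ in case (ii). Here $b\ge-w$, and (14) gives $b-a\le u+\ell/2$. Hence,

$$a+b\ge-2w-u-\ell/2\ge-2\pi.$$

It follows that $b\ge-\pi$ and that $g\le h:=g(b)$ on $[a,b]$. Moreover, $h\ge0$. This follows from $b\ge-\pi/2$ if $w\le\pi/2$, and from $0<x_f\le h\tilde{\mathcal T}$ otherwise.

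Apply (13) with the interval $[-u,b]$ and $f=h-g$. Since $f<0$ on $(b,0]$,

$$h\tilde{\mathcal T}-x_f\ \ge\ \int_{-u}^bf+\int_{-w}^bf\ >\ \int_{-u}^0f+\int_{-w}^0f+\ell f(0)\ =\ h\mathcal T-x_f.$$

This contradicts $\tilde{\mathcal T}\le\mathcal T$. ∎

**Lemma 6.** Let $\gamma$ be a TTT path with $\sigma_1=-1$, $\beta>0$, $\cos\beta>\delta$ and $\Theta=W-u-w>0$. It is its own only rival in each of these cases:

(i) $\beta<u<2\beta$ and $\beta<w<2\beta$;

(ii) $0<u<\beta/2$ and $\Theta<\min\{\beta/2,\ 4(1-\cos\beta)\}$;

(iii) $\Theta\ge\pi$.

*Proof.* The heading of $\gamma$ decreases from $\theta_0=\alpha+u$ to $\alpha$, increases to $2\pi-\alpha$, and decreases to $\theta_0+\Theta$. Thus, $I=[\theta_0,\theta_0+\Theta]$ and $\mathcal T=2W-\Theta$. By (11),

$$z_f=-D(\beta)-\zeta,\qquad D(\beta)=4(\cos\beta-\delta)>0,\qquad \zeta=\int_IV(\varphi)e^{i\varphi}d\varphi. \tag{15}$$

By (14), every rival has $b-a\le W$.

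*Step 1: A rival with $b-a\ge\pi$ equals $\gamma$.* Write $b-a=\pi+2\beta'$ with $0\le\beta'\le\beta$, and put $\chi=(a+b)/2-\pi$. The function $f(\varphi)=\sin\beta'-g(\varphi-\chi)$ is nonnegative on $[a,b]$. From (10), (11) and (13),

$$\tilde{\mathcal T}\sin\beta'-\langle e^{i\chi},z_f\rangle\ \ge\ \big(2(b-a)-\Theta\big)\sin\beta'+D(\beta')+\int_Ig(\varphi-\chi)\,d\varphi.$$

The last integral is at least $\langle e^{i\chi},\zeta\rangle$. Using (15) and $\tilde{\mathcal T}\le2W-\Theta$ gives

$$4(\beta-\beta')\sin\beta'+D(\beta)\cos\chi\ge D(\beta').$$

Equivalently,

$$4\int_{\beta'}^{\beta}(\sin s-\sin\beta')\,ds+D(\beta)(1-\cos\chi)\le0.$$

Both terms are nonnegative, so $\beta'=\beta$ and $\chi\in2\pi\mathbb Z$. Since $\theta_0\in[a,b]$, in fact $\chi=0$, and $[a,b]=[\alpha,2\pi-\alpha]$. The rival now attains equality in (14), so $\tilde\theta=\theta$ by Lemma 4. Equality in (10) determines its speed.

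*Step 2: No rival has $b-a<\pi$.* This is clear in case (iii). In the other cases, suppose $b-a<\pi$ and put

$$q=z_f+\rho\int_Ie^{i\varphi}d\varphi=|q|e^{i\xi}.$$

The functions $\sin(b-\varphi)=\langle -ie^{ib},e^{i\varphi}\rangle$ and $\sin(\varphi-a)=\langle ie^{ia},e^{i\varphi}\rangle$ are nonnegative on $[a,b]$. Applying (13) to each, and using $v\ge\rho$, gives

$$\min\{|q|\sin(b-\xi),\ |q|\sin(\xi-a)\}\ \ge\ 2\rho\big(1-\cos(b-a)\big)>0.$$

So $\xi$ can be chosen in $(a,b)$. Let $\eta_1\ge\eta_2>0$ be the numbers $\xi-a$ and $b-\xi$ in decreasing order. For $0\le\eta\le\eta_1$,

$$|q|\sin\eta_2\ \ge\ 2\rho\big(1-\cos(\eta+\eta_2)\big)\ \ge\ 4\rho\sin\eta\sin\eta_2,$$

where the last step uses $1\ge\cos(\eta-\eta_2)$. Since $|\xi-\theta_0|\le\eta_1$, it follows that

$$|q|\ge4\rho\sin\eta\quad\text{whenever }0\le\eta\le\angle(q,e^{i\theta_0}). \tag{16}$$

Note that $D(\beta)=4\rho-4(1-\cos\beta)<4\rho\cos\beta$.

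In case (i), $I\subset(\pi/2,3\pi/2)$, so $q=-D(\beta)$. The angle in (16) is $\pi/2-(u-\beta)$. Hence, $D(\beta)\ge4\rho\cos(u-\beta)>4\rho\cos\beta$, a contradiction.

In case (ii), $I\subset(0,\pi/2)$, so $q=-D(\beta)-\delta\int_Ie^{i\varphi}d\varphi$. Then $\langle q,e^{i\theta_0}\rangle<0$, and (16) with $\eta=\pi/2$ gives $|q|\ge4\rho$. However, $|q|\le D(\beta)+\Theta<4\rho$. ∎

Call a path *isolated* if every path with the same end poses and no greater travel time has the same net rotation. An isolated path that is its own only rival is the unique time-optimal path.

**Lemma 7.** Among the paths of a fixed type, being isolated is an open condition on the nonnegative segment durations. The following paths are isolated:

(i) $L^+_\pi$, $L^-_\pi$ and $L^+_{\pi/2}R^+_{\pi/2}$;

(ii) $L^-_\pi R^-_\pi$, if $\rho>1/3$;

(iii) $L^+_{\pi/2}L^-_\pi$ and $L^-_\pi L^+_{\pi/2}$, if $\rho>\rho_1$.

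*Proof.* Let $\gamma_j$ be non-isolated paths whose durations converge to those of $\gamma$. For each $j$, choose a path with the same end poses as $\gamma_j$, no greater time, and a net rotation differing by at least $2\pi$. Extend their controls to a common time interval.

Along a subsequence, the travel times converge and the controls converge weak-$*$ to an admissible control. The headings, and hence the positions, converge uniformly. The limit path shows that $\gamma$ is not isolated. This proves openness.

(i) A competing path has $|\Theta|\le\pi$, which settles $L^+_{\pi/2}R^+_{\pi/2}$. For $L^\pm_\pi$, the only other net rotation is $-\pi$. It forces $\omega\equiv-1$, and the path then ends on the wrong side of the initial line of motion.

(ii) The path has time $2\pi$ and a displacement of length $4\rho$. Any other net rotation forces one full turn. By (10) and (11), the displacement of a full turn has length at most $2\delta<4\rho$.

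(iii) By symmetry, consider $L^+_{\pi/2}L^-_\pi$ with $z_0=0$ and $\theta_0=0$. Its endpoint $z_f$ is given by (12). The only other possible net rotation is $-\pi/2$. Suppose a path with this net rotation reaches $z_f$ in time at most $3\pi/2$. Its heading range $[a,b]$ contains $[-\pi/2,0]$, and (14) gives $b-a\le\pi$. So $0\le b\le\pi/2$.

First let $b<\pi/3$. Apply (13) with the interval $[-\pi/2,b]$ and $f(\varphi)=\sin(b-\varphi)$. Since $v\ge\rho$,

$$(1-2\rho)\sin b-\cos b\ \ge\ \rho\,(2-\cos b+\sin b).$$

Thus, $\sin b-\cos b\ge\rho(2+3\sin b-\cos b)$. As $\rho>\rho_1>1/7$, this implies $4\sin b>2+6\cos b>5$, which is impossible.

Now let $b\ge\pi/3$. Put $p=e^{5\pi i/6}$ and $G(\varphi)=g(\varphi-5\pi/6)$. Then $G(b)\ge0$, $G\le G(b)$ on $[b-\pi,b]$, and $G$ increases on $[b,\pi/2]$. Apply (10), and then (13) with the interval $[-\pi/2,b]$ and $f=G(b)-G$. This gives

$$\langle p,z_f\rangle\le\int_{-\pi/2}^0G+2\int_0^bG+(\pi-2b)G(b)\le\int_{-\pi/2}^0G+2\int_0^{\pi/2}G.$$

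The speed defining $G$ is $\rho$ on $[-\pi/2,\pi/3)$ and 1 on $[\pi/3,\pi/2]$. So the right side equals

$$\big\langle p,\ \rho(3+i)+\delta(2-\sqrt3+i)\big\rangle.$$

Since $\operatorname{Re}p<0$, comparison with (12) gives $\kappa\ge2-\sqrt3$. This means $\rho\le\rho_1$, a contradiction. ∎

*Completion of the proof.* Up to the two symmetries, every type in Table I appears below. Each row specifies a nonempty open set of parameters $(u,w,\ell)$ or $(u,w,\beta)$ for which all segment durations are positive.

| Type | Parameters | Limit as $\varepsilon\to0$ |
|---|---|---|
| $L^-L^+SL^+L^-$ | $\frac\pi2<w<u<\frac\pi2+\varepsilon$, $0<\ell<\varepsilon$ | $L^+_\pi$ |
| $L^-L^+SR^+R^-$ | as in the first row | $L^+_{\pi/2}R^+_{\pi/2}$ |
| $R^-R^+L^+L^-L^+R^+R^-$ | $0<\beta<\varepsilon$, and Lemma 6(i) | $L^-_\pi$ |
| $L^+L^-L^+SL^+$ and $L^+L^-L^+SR^+$ | $\frac{3\pi}2<u<\frac{3\pi}2+\varepsilon$, and $w,\ell\in(0,\varepsilon)$ | $L^-_\pi L^+_{\pi/2}$ |
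| $R^+L^+L^-L^+R^+R^-R^+$ | $0<\beta<\varepsilon$, $\Theta>0$, and Lemma 6(ii) | $L^-_\pi R^-_\pi$ |

For small $\varepsilon$, Lemma 5 or Lemma 6 applies to each row. Indeed, $u+2w+\ell/2\to3\pi/2$ in the TST rows, $x_f\to2$ in the second row, and $\cos\beta\to1>\delta$ in the TTT rows.

If the type belongs to $\Gamma(\rho)$, its limit path is isolated by Lemma 7. Hence, for small $\varepsilon$, so is every path in its row. Each of these paths is therefore the unique time-optimal path to its end pose.

The parameters can be read from the segment durations. By uniqueness, the continuous map from parameters to end poses is then injective. Its domain is open in $\mathbb R^3$, so its image is open in SE(2) by invariance of domain. ∎

#### 3) Proof of Corollary V.1

The stated path is TTT with $u=w=\beta$ and $\Theta=\pi$. In (15), $D(\beta)=2\rho>0$ and $\zeta=-2\rho$, so its displacement is zero. Since $\beta<\pi/3$, its time $\pi+4\beta$ is less than $3\pi$. A faster path would therefore have net rotation $\pm\pi$, and by reflection one may assume $+\pi$. Lemma 6(iii) excludes such a path. Restoring the unit of time gives the formula. ∎
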